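# Optimal Scale-Adaptive Exploration under Arbitrarily Changing Reward Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandits that learn the scale of their rewards are useful in tree search for classical planning. Wissow and Asai gave a worst-case cubic, best-case constant regret bound for one such bandit, UCB1-Normal2, under i.i.d. Gaussian rewards. We show that its regret is linear, and we replace it with a closed-form index, UCB1-Student, that uses the same statistics. UCB1-Student pulls a suboptimal arm at most $3+(\log T+O(\log\log T))/D_i$ times in expectation, where $D_i=\frac12\log(1+\Delta_i^2/\sigma_i^2)$ is the optimal Gaussian rate. The bound is explicit and depends on no other arm. On Gaussian rewards it improves the remainder $O((\log T)^{3/4}\log\log T)$ of Cowan, Honda and Katehakis. It also holds far more generally. The suboptimal arm needs only a fixed mean and a bounded variance, and the optimal arm may be any Gaussian scale mixture whose scale changes adversarially at every pull. Finally, we identify exactly the largest convex class of noise densities that is compatible with the optimal Gaussian rate, and we determine the optimal constant regret for nearly deterministic rewards.

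## 1 Introduction

Since the work of Lai and Robbins [1], upper confidence bounds have been a standard way to decide how much to explore. Most of them require the scale of the rewards in advance. Classical planning offers no such knowledge, because heuristic values have no known range and their spread differs between subtrees. Wissow and Asai [2] therefore modeled each arm as a Gaussian with unknown mean and variance. Their bandit, UCB1-Normal2, performs well inside Monte Carlo Tree Search (MCTS).

The theory is less satisfactory than the experiments. The regret bound in [2] grows cubically with the number of trials. Asymptotically optimal Gaussian bandits exist [3, 4], but the strongest finite-time guarantee we know of [4] has a large remainder, which diverges with the variance of the optimal arm. All of these analyses assume that each arm keeps one Gaussian distribution forever, whereas the spread of the rewards in a subtree changes as the subtree grows.

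In this paper, we ask how much of the Gaussian assumption the optimal Gaussian regret actually needs. The answer is one inequality on the noise of the optimal arm. The inequality is invariant under rescaling and preserved by mixing, so the scale can change freely from pull to pull.

Our contributions are the following.

- We show that UCB1-Normal2 has linear regret, and that exact variances do not repair it. We also show that the optimal policy of [4] can have almost linear regret when the variance changes over time.
- We present UCB1-Student and prove a worst-case logarithmic, best-case constant regret bound with the optimal leading coefficient. It needs neither independence nor Gaussian tails.
- We prove that our condition on the optimal arm is necessary for every policy, among convex classes of densities that contain the Gaussians.
- We find the optimal number of pulls of a nearly deterministic arm. UCB1-Student attains it and the policy of [4] does not.

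The appendix contains complete proofs.

## 2 Background

### 2.1 Multi-Armed Bandit (MAB)

There are $K\ge2$ arms. In each trial a policy pulls one arm and receives a real reward. Let $\mathcal F_t$ contain everything determined by the end of trial $t$, including the choice of the next arm and any hidden state of the environment. For the reward of trial $t+1$, "given the past" means given $\mathcal F_t$.

We write $r_{ij}$ for the $j$-th reward of arm $i$, and $t_i(T)$ for its number of pulls in $T$ trials. After $t_i$ pulls, its statistics are

$$\hat\mu_i=\frac1{t_i}\sum_{j\le t_i}r_{ij},\qquad \hat\sigma_i^2=\frac1{t_i}\sum_{j\le t_i}(r_{ij}-\hat\mu_i)^2 .$$

An *index policy* makes some initial pulls and then always pulls an arm with the largest index. In an index, $t$ denotes the number of completed trials. For cost minimization, negate the rewards.

**Definition 1.** Let $\mu_i$ be the mean of arm $i$, let $*$ be an optimal arm, and let $\Delta_i=\mu_*-\mu_i$. The *regret-per-arm* of a suboptimal arm is $\mathbb E[t_i(T)]$. The *cumulative regret* is $\sum_i\Delta_i\mathbb E[t_i(T)]$.

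### 2.2 Gaussian Instances

In a *Gaussian instance* all rewards are independent and $r_{ij}\sim\mathcal N(\mu_i,\sigma_i^2)$, with unknown $\mu_i$ and $\sigma_i>0$. Define

$$D_i=\tfrac12\log\bigl(1+\Delta_i^2/\sigma_i^2\bigr).$$

Burnetas and Katehakis [5] proved that a policy whose regret is $T^{o(1)}$ on every Gaussian instance satisfies

$$\liminf_{T\to\infty}\frac{\mathbb E[t_i(T)]}{\log T}\ge\frac1{D_i}\tag{1}$$

for every suboptimal arm. We call a policy *Gaussian-optimal* if this ratio converges to $1/D_i$ for every suboptimal arm of every Gaussian instance.

## 3 Existing Bandits for Unknown Variances

We examine UCB1-Normal [6], UCB1-Normal2 [2], and the policy of Cowan, Honda and Katehakis (CHK) [4]:

$$\begin{aligned}
\text{UCB1-Normal}_i&=\hat\mu_i+\hat\sigma_i\sqrt{(16\log t)/(t_i-1)},\\
\text{UCB1-Normal2}_i&=\hat\mu_i+\hat\sigma_i\sqrt{2\log t},\\
\text{CHK}_i&=\hat\mu_i+\hat\sigma_i\sqrt{t^{2/(t_i-2)}-1}.
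\end{aligned}$$

UCB1-Normal also forces about $8\log t$ pulls of each arm. Its regret-per-arm bound is $(256\sigma_i^2/\Delta_i^2+8)\log T+1+\pi^2/2$, which is far from (1).

For UCB1-Normal2, the main theorem of [2] states the regret-per-arm bound

$$\frac{-4(\log\alpha)\sigma_i^2\log T}{\Delta_i^2}+1+2C+\frac{(1-\alpha)T(T+1)(2T+1)}3 .\tag{2}$$

Here $\alpha$ is an unknown constant meant to measure the accuracy of the variance estimates, and $C$ is finite after enough initial pulls. For fixed $\alpha<1$, (2) eventually exceeds the trivial bound $T$. Its limit as $\alpha\to1$ is interpreted in [2] as constant regret under exact variances. The next theorem shows that this interpretation fails, and that any sublinear bound requires a different index.

**Theorem 1.** *Run UCB1-Normal2 on any Gaussian instance after $M\ge1$ initial pulls of each arm. For every arm $i$ there is $p>0$ such that $\mathbb E[t_i(T)]\ge p\,(T-KM)$ for all $T$. If the index uses the true standard deviations, the same holds for every arm of largest variance.*

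CHK starts with three pulls of each arm and is Gaussian-optimal.

**Theorem 2 (From [4]).** *On a Gaussian instance, for $T\ge3K$ and $\epsilon\in(0,1)$, the cumulative regret of CHK is at most*

$$\sum_{i:\Delta_i>0}\Delta_i\left[\frac{2\log T}{\log\left(1+\frac{\Delta_i^2}{\sigma_i^2}\frac{(1-\epsilon)^2}{1+\epsilon}\right)}+\sqrt{\frac\pi{2e}}\,\frac{8\sigma_*^3}{\Delta_i^3\epsilon^3}\log\log T+\frac8{\epsilon^2}+\frac{8\sigma_i^2}{\Delta_i^2\epsilon^2}+4\right].$$

*In particular, it is at most $\sum_{i:\Delta_i>0}\Delta_i(\log T)/D_i+O((\log T)^{3/4}\log\log T)$.*

This bound deteriorates as $\sigma_*/\Delta_i$ grows. Moreover, the policy itself breaks down if the variance is allowed to change.

**Theorem 3.** *Let arm 2 always return $-1$, and let arm 1 return independent centered Gaussian rewards. For every $\delta>0$ and all large $T$, there is a deterministic sequence of variances for arm 1 under which CHK has $\mathbb E[t_2(T)]\ge T^{1-\delta}$.*

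Theorems 1 and 3 are proved in Sec. S1.

## 4 Bandit for Changing Scales

We first state the condition that replaces Gaussianity. For $\rho\ge1$, let

$$g_\rho(u)=\rho\exp\left(\frac{1-\rho^2(u-1)^2}2\right).$$

This function is a likelihood ratio. If $m,v>0$, $\rho^2=1+m^2/v$ and $\lambda=m/(m^2+v)$, then expanding the squares gives

$$g_\rho(\lambda y)=\frac{d\mathcal N(m,v)}{d\mathcal N(0,m^2+v)}(y).\tag{3}$$

**Definition 2.** The distribution of a random variable $Y$ is *safe* if $\mathbb E[g_\rho(\lambda Y)]\le1$ for all $\rho\ge1$ and $\lambda>0$.

**Lemma 1.** *Every mixture of the distributions $\mathcal N(0,s^2)$, $s\ge0$, is safe.*

*Proof.* The inequality $\log z^2\le z^2-1$ gives

$$z\,e^{(1-z^2)/2}\le1\qquad(z>0).\tag{4}$$

If $Y\sim\mathcal N(0,s^2)$, a Gaussian integral gives $\mathbb E[g_\rho(\lambda Y)]=ze^{(1-z^2)/2}$ with $z=\rho/\sqrt{1+\rho^2\lambda^2s^2}$. Apply (4) and average over $s$. ∎

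These mixtures include the centered Laplace, logistic and Student distributions [7]. A safe distribution may therefore have infinite variance.

*UCB1-Student* pulls each arm twice and then uses the index

$$\text{UCB1-Student}_i=\hat\mu_i+\hat\sigma_i\sqrt{\bigl(20\,t_i^4\,t\log^2t\bigr)^{2/(t_i-1)}-1}.\tag{5}$$

It needs neither a horizon nor a scale parameter. Its choices are unchanged if all rewards are shifted, or multiplied by a positive constant. It uses only the count, mean and variance, which the MCTS of [2] already backpropagates.

**Theorem 4 (Main Result).** *Assume the following.*

- **(A1)** *Whenever arm $*$ is pulled, the distribution of $\mu_*$ minus its reward, given the past, is safe.*
- **(A2)** *Whenever arm $i$ is pulled, its reward has mean $\mu_*-\Delta_i<\mu_*$ and variance at most $\sigma_i^2$, given the past.*

*Then, whatever the other arms do, UCB1-Student satisfies for all $T\ge2K$*

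$$\mathbb E[t_i(T)]\le N_i:=3+\frac{9\log T}{D_i},\tag{6}$$

$$\mathbb E[t_i(T)]\le3+\frac{\log T+2\log\log T+4\log N_i+4.5}{D_i}.\tag{7}$$

*If $\sigma_i=0$, both bounds read $\mathbb E[t_i(T)]\le3$.*

*Proof.* (Outline; Secs. S2 and S3 give the full proof.) Under (A1), products of $g_\rho(\lambda\,\cdot)$ are supermartingales. We restart them at every pull and integrate over the scale-invariant measure $d\lambda/\lambda$. This yields the Gaussian tail bound for Student's statistic, up to a polynomial factor that $t_i^4$ absorbs. Hence the index of arm $*$ is below $\mu_*$ in at most one trial on average.

For arm $i$, we choose $\rho$ and $\lambda$ so that each reward contributes a term $\log g_\rho$ whose conditional mean is at least $D_i$ and whose value is at most $D_i+\frac12$. The sum of these terms is at most about $\log T$ while the index of arm $i$ is at least $\mu_*$. Taking expectations bounds the number of pulls. ∎

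Every Gaussian instance satisfies (A1) and (A2). For fixed $D_i$, the right side of (7) is

$$\frac{\log T+6\log\log T}{D_i}+O(1).$$

This replaces the cubic term of (2) and reduces the remainder of Theorem 2 to $O(\log\log T)$, with no dependence on $\sigma_*$.

The best case is constant, under an explicit condition. If $\Delta_i/\sigma_i\ge T^\gamma$ with $\gamma>0$, then (6) gives $\mathbb E[t_i(T)]\le3+9/\gamma$.

By Lemma 1, (A1) also allows an adversary to choose a new variance for the optimal arm before each pull, after seeing all earlier rewards. No bound on that variance is needed. On the instances of Theorem 3, UCB1-Student pulls arm 2 at most three times in expectation.

## 5 Theoretical Evaluation

We now compare Theorem 4 with what any policy can achieve.

**Leading Coefficient.** By (1) and (7), UCB1-Student is Gaussian-optimal. Thus the coefficient $1/D_i$ cannot be lowered, and weakening the assumptions to (A1) and (A2) costs nothing at first order.

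**Reward Class.** Condition (A1) marks the exact limit of this robustness. An arbitrarily small amount of unsafe noise defeats every Gaussian-optimal policy.

**Theorem 5.** *Let $Q$ be a distribution with mean zero and a density, and suppose it is not safe. There is $s>0$ such that, for every sufficiently small $\eta>0$, there are $\epsilon,\beta>0$ with the following property. Let arm 1 have i.i.d. rewards $-Y$, where*

$$Y\sim(1-\eta)\,\mathcal N(0,s^2)+\eta\,Q,$$

*and let all other arms have i.i.d. $\mathcal N(-\epsilon,1)$ rewards. Every Gaussian-optimal policy, even one that knows $T$, has cumulative regret at least $T^\beta$ on this instance for all large $T$.*

The proof is in Sec. S4. Theorems 4 and 5 give the two directions of the following characterization.

**Corollary 1.** *Let $\mathcal C$ be a convex set of mean-zero distributions with densities that contains $\mathcal N(0,s^2)$ for all $s>0$. Consider the i.i.d. instances in which $\mu_*-r_{*j}$ has a distribution in $\mathcal C$ and the other arms are Gaussian. A Gaussian-optimal policy with regret $T^{o(1)}$ on all of them exists if and only if every member of $\mathcal C$ is safe. In that case UCB1-Student is such a policy.*

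**Best-Case Constant.** The best case in [2] is motivated by the determinism of planning. We model nearly deterministic rewards by letting the noise shrink with the horizon. The optimal regret-per-arm is then an integer.

**Theorem 6.** *Fix $s_1,\dots,s_K>0$ and $\gamma>0$ with $1/\gamma\notin\mathbb Z$, and let*

$$n_\gamma=1+\lceil1/\gamma\rceil .$$

*At horizon $T$, consider the Gaussian instance with $\sigma_j=s_jT^{-\gamma}$. Fix the means of all arms except $i$, and let $\mu_i$ range over a compact interval $J$ of positive length lying strictly below their maximum $\mu_*$.*

1. *UCB1-Student has $\mathbb E[t_i(T)]\le n_\gamma+o(1)$, uniformly over $J$.*
2. *Suppose a policy has $\mathbb E[t_j(T)]\le T^{o(1)}$, uniformly over Gaussian instances and arms with $\sigma_j\le\Delta_j$. Then the average of $\mathbb E[t_i(T)]$ over $\mu_i\in J$ is at least $n_\gamma-o(1)$.*
3. *CHK has $\mathbb E[t_i(T)]\ge n_\gamma+1-o(1)$.*

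The proof is in Sec. S5. By (6), UCB1-Student meets the hypothesis of part 2.

**Limitations.** We do not claim that the $\log\log T$ term or the numerical constants are optimal, and we report no experiments. A distribution with an atom at a positive point is not safe, because $g_\rho(1)\to\infty$ as $\rho\to\infty$. So (A1), like the Gaussian model, remains an idealization of integer-valued heuristics. Our theorems concern one bandit, not a whole search tree.

## 6 Related Work

Indices of the form (5) go back to Burnetas and Katehakis [5], and CHK [4] is the closest earlier result. Thompson sampling with suitable priors is also Gaussian-optimal [3]. Asai and Wissow [8] later proposed a bandit for uniform rewards, with a bound of the same form as (2). For other reward models, Garivier et al. [9] identify a second-order regret term of order $-\log\log T$.

Scale-free bandits beyond Gaussians have been built from a known kurtosis bound [10], from symmetry [11], and from empirical likelihood [12]. Fan and Glynn [13] showed that optimized bandits are fragile under misspecification. Corollary 1 determines which noise in the optimal arm can be tolerated in the Gaussian model with unknown variances. Ramdas [14] characterizes the i.i.d. reward classes on which one policy attains the Burnetas–Katehakis bound. That result is asymptotic at each fixed instance, while (7) is a finite-time bound that allows dependent rewards.

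Several of our tools come from statistics. Lai [15] and Wang and Ramdas [16] construct confidence sequences for i.i.d. Gaussians by integrating over the scale-invariant measure. Bakirov and Székely [17] showed that Student's test at small significance levels stays valid for independent Gaussian scale mixtures. Our Theorem 7 pays a polynomial factor and in return allows scales that depend on earlier observations, as well as all other safe distributions.

The case $\rho=1$ of Definition 2 is the inequality that de la Peña [18] uses for conditionally symmetric variables. Turning a self-normalized event into a sum by optimizing a scale is the method of Shao [19]. Summing over restart times is the Shiryaev–Roberts device from change detection. Bounding an empirical divergence from below by a random walk is familiar in bandit analysis, e.g., [20].

The ratio (3) is a simple e-value for the Gaussian scale family in the sense of Grünwald et al. [21], so we claim no novelty for Lemma 1. The first step in the proof of Theorem 5 is the optimality condition for reverse information projections [22, 23]. We borrow the word "safe" from [23].

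## 7 Conclusion

We showed that UCB1-Normal2 has linear regret and presented UCB1-Student, which obtains worst-case logarithmic, best-case constant regret from the same statistics. It keeps the optimal Gaussian coefficient under heavy tails and adversarially changing scales, and it covers the largest convex class of noise densities on which any policy can do so. Discrete rewards, guarantees for full search trees, and an evaluation on planning benchmarks remain open.

# Appendix

When rewards are independent, we regard the reward sequence of each arm as drawn in advance.

## S1 Lower Bounds for Existing Bandits

### S1.1 The Proof of Theorem 1

Almost surely, the sample mean and sample standard deviation of the first $n$ rewards of arm $i$ converge to $\mu_i$ and $\sigma_i>0$, and the latter is positive for every $n\ge2$. Hence there are $m\in\mathbb R$ and $y>0$ such that, with probability at least $1/2$, we have $\hat\mu_i>m$ at all sample sizes and $\hat\sigma_i>y$ at all sample sizes $n\ge2$.

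Independently and with positive probability, every other arm $j$ has $\hat\mu_j<m$ and $\hat\sigma_j<y$ after its $M$ initial pulls. If $M=1$, then $\hat\sigma_j=0$.

On both events, arm $i$ always has a strictly larger sample mean than every other arm, and a sample standard deviation at least as large. It therefore receives all remaining pulls. If the true standard deviations are used and $\sigma_i$ is the largest, the conditions on the means alone suffice. ∎

### S1.2 The Proof of Theorem 3

Let $m=\lceil\log^2T\rceil$. Let the $k$-th reward of arm 1 be $R^{\lceil k/m\rceil}Z_k$, where the $Z_k$ are independent standard Gaussians and $R$ is chosen last. The index of arm 2 is always $-1$.

Let $S_j$ and $V_j$ be the sum and the sum of squares of the $j$-th block of $m$ variables $Z_k$. After $n=jm$ pulls of arm 1,

$$R^{-j}(\hat\mu_1,\hat\sigma_1)\to\Bigl(S_j/n,\ \sqrt{V_j/n-S_j^2/n^2}\Bigr)\qquad(R\to\infty).$$

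So its index, evaluated at $t=T$, tends to $-\infty$ if $S_j<0$ and $T^{2/(n-2)}<(1-S_j^2/(nV_j))^{-1}$. The second condition holds whenever $S_j^2/V_j>\frac{2n}{n-2}\log T$.

Fix $\epsilon>0$. Call block $j$ *unlucky* if

$$S_j\le-(1+\epsilon)\sqrt{2m\log T}\quad\text{and}\quad V_j\le(1+\epsilon)m .$$

For large $T$, an unlucky block meets both conditions. By the Gaussian tail asymptotics and the Chernoff bound for $\chi^2_m$, a block is unlucky with probability at least

$$T^{-(1+\epsilon)^2-o(1)}-e^{-c_\epsilon m}=T^{-(1+\epsilon)^2-o(1)},$$

where $c_\epsilon>0$. The first $\lfloor T/(2m)\rfloor$ blocks are independent, so one of them is unlucky with probability $p_T\ge T^{1-(1+\epsilon)^2-o(1)}$.

By Fatou's lemma we can choose $R$ so that, with probability at least $p_T/2$, the index of arm 1 at some sample size $n\le T/2$ is below $-1$ when evaluated at $t=T$. The index increases with $t$, so arm 1 then receives at most $n$ pulls. Thus $\mathbb E[t_2(T)]\ge Tp_T/4$. Choose $\epsilon$ with $(1+\epsilon)^2<1+\delta$. ∎

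## S2 Student's Statistic under Changing Scales

For numbers $Y_1,\dots,Y_n$, let $\bar Y$ be their mean and let $\hat\sigma^2=\frac1n\sum_k(Y_k-\bar Y)^2$. If $\bar Y>0$, put $\hat\lambda=\bar Y/(\bar Y^2+\hat\sigma^2)$. Expanding the square gives, for all $u$,

$$\frac1n\sum_{k=1}^n(u\hat\lambda Y_k-1)^2=\frac{\hat\sigma^2+(u-1)^2\,\bar Y^2}{\bar Y^2+\hat\sigma^2}.\tag{8}$$

**Theorem 7.** *Let $(Y_k)$ be adapted to a filtration $(\mathcal G_k)$, and suppose that $\mathbb E[g_\rho(\lambda Y_k)\mid\mathcal G_{k-1}]\le1$ for all $k\ge1$, $\rho\ge1$ and $\lambda>0$. Then for all $n\ge2$ and $w>0$,*

$$P(\bar Y>w\hat\sigma)\le30\,n^2\,(1+w^2)^{-(n-1)/2}.$$

*Proof.* Let $\rho=\sqrt{1+w^2}$, $g=g_\rho$ and $E=\{\bar Y>w\hat\sigma\}$. We may assume $\rho^{n-1}>30n^2$, since otherwise there is nothing to prove. Define

$$M(\lambda)=\prod_{k=1}^ng(\lambda Y_k),\qquad W(\lambda)=\sum_{j=1}^n\mathbf 1\{\lambda Y_j\ge1/n\}\prod_{k=j}^ng(\lambda Y_k).$$

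Applying (4) with $z=\rho(1-u)$ gives

$$g(u)\le\frac1{1-u}\qquad(u<1).\tag{9}$$

1. **The integral of $W$ has a small mean.** For fixed $\lambda$, condition successively on $\mathcal G_{n-1},\dots,\mathcal G_j$. The $j$-th term of $W(\lambda)$ then has expectation at most $\mathbb E[\mathbf 1\{\lambda Y_j\ge1/n\}g(\lambda Y_j)]$. The indicator vanishes if $Y_j\le0$. If $Y_j>0$, substitute $u=\lambda Y_j$. Tonelli's theorem gives
$$\mathbb E\int_0^\infty W(\lambda)\frac{d\lambda}\lambda\le n\int_{1/n}^\infty g(u)\frac{du}u .$$
By (9) and $\int_{\mathbb R}g=\sqrt{2\pi e}$, the last integral is at most
$$\int_{1/n}^{1/2}\frac{du}{u(1-u)}+2\sqrt{2\pi e}=\log(n-1)+2\sqrt{2\pi e}\le6\sqrt n .$$
The final inequality holds at $n=2$, and its right side grows faster for $n\ge2$.

2. **On $E$, $M$ is large on an interval.** On $E$ we have $\bar Y>0$, and the right side of (8) is at most $\rho^{-2}+(u-1)^2$. Hence
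$$M(u\hat\lambda)\ge\rho^n\exp\bigl(-n\rho^2(u-1)^2/2\bigr).$$
So $M\ge\rho^ne^{-1/2}$ on the interval $\Lambda=[(1-\frac1{\rho\sqrt n})\hat\lambda,\ \hat\lambda]$. The measure of $\Lambda$ under $d\lambda/\lambda$ is at least $1/(\rho\sqrt n)$.

3. **On $\Lambda$, $W$ is also large.** Let $\lambda\in\Lambda$. If $\lambda Y_k<1/n$ for all $k$, then (9) gives $M(\lambda)\le(1-1/n)^{-n}\le4$. This contradicts step 2, because $\rho^n>30n^2$. Let $j$ be the first index with $\lambda Y_j\ge1/n$. By (9), the factors before $j$ have product at most $(1-1/n)^{-(n-1)}\le e$. Therefore $W(\lambda)\ge M(\lambda)/e$.

4. **Markov's inequality.** By steps 2 and 3, $\int_0^\infty W\,d\lambda/\lambda\ge e^{-3/2}\rho^{n-1}/\sqrt n$ on $E$. Step 1 now gives
$$P(E)\le6e^{3/2}n^2\rho^{-(n-1)}\le30\,n^2\rho^{-(n-1)}.\qquad∎$$

## S3 The Proof of UCB1-Student (Theorem 4)

Let $w(n,t)$ be the square root in (5) when $t_i=n$, so that

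$$\bigl(1+w(n,t)^2\bigr)^{(n-1)/2}=20\,n^4\,t\log^2t .\tag{10}$$

We assume $\sigma_i>0$. If $\sigma_i=0$, then (A2) holds with every positive variance bound, and we let that bound tend to zero. Write

$$D=D_i,\qquad a=D+\tfrac12,\qquad b=\log(20\,T\log^2T),\qquad N=t_i(T).$$

1. **Theorem 7 applies to the optimal arm.** Let $\tau_k$ be the trial of the $k$-th pull of arm $*$, with $\tau_0=0$. Put $Y^*_k=\mu_*-r_{*k}$ if $\tau_k\le T$, and $Y^*_k=0$ otherwise. This sequence is adapted to $\mathcal G_k=\mathcal F_{\min(\tau_k,T)}$. For $A\in\mathcal G_{k-1}$ and $t\le T$, the event $A\cap\{\tau_k=t\}$ belongs to $\mathcal F_{t-1}$. Apply (A1) on each of these events, and $g_\rho(0)\le1$ on $A\cap\{\tau_k>T\}$. Summing gives $\mathbb E[\mathbf 1_A\,g_\rho(\lambda Y_k^*)]\le P(A)$, which is the hypothesis of Theorem 7.

2. **The optimal arm is rarely underestimated.** Let $V$ be the number of $t\in\{2K,\dots,T-1\}$ at which the index of arm $*$ is below $\mu_*$. At such a time, for some $n\ge2$, the mean of $Y_1^*,\dots,Y_n^*$ exceeds $w(n,t)$ times their standard deviation. By Theorem 7 and (10),
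$$\mathbb E[V]\le\sum_{t\ge4}\sum_{n\ge2}\frac{30}{20\,n^2\,t\log^2t}\le\frac32\Bigl(\frac{\pi^2}6-1\Bigr)\frac1{\log3}<1 .$$

3. **Each pull of arm $i$ adds evidence against it.** Let $Y_k=\mu_*-r_{ik}$, $\rho=e^D$ and $\lambda=\Delta_i/(\Delta_i^2+\sigma_i^2)$. Define
$$\xi_k=\log g_\rho(\lambda Y_k)=a-\tfrac12\rho^2(\lambda Y_k-1)^2,\qquad L_n=\sum_{k\le n}\xi_k .$$
Clearly $\xi_k\le a$. By (A2), in any trial in which arm $i$ is pulled, the conditional mean of $(\lambda Y_k-1)^2$ is at most
$$\lambda^2(\Delta_i^2+\sigma_i^2)-2\lambda\Delta_i+1=\rho^{-2}.$$
So the new term $\xi_k$ is integrable and has conditional mean at least $D$. Summing over the $T$ trials gives
$$\mathbb E[L_N]\ge D\,\mathbb E[N].\tag{11}$$

4. **A high index means little evidence.** Suppose arm $i$ has $n\ge2$ pulls at a time $t\le T$, and its index is at least $\mu_*$. With $w=w(n,t)$, this says $\bar Y\le w\hat\sigma$. We claim that
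$$\frac1n\sum_{k\le n}(\lambda Y_k-1)^2\ge\frac1{1+w^2}.$$
If $\bar Y\le0$, the left side is at least 1. If $\bar Y>0$, then (8) shows that it is at least $\hat\sigma^2/(\bar Y^2+\hat\sigma^2)\ge1/(1+w^2)$.

   Put $z=\rho/\sqrt{1+w^2}$. The claim, (4) and (10) give
$$\frac{L_n}n\le\log\rho+\frac{1-z^2}2\le\log\frac\rho z=\frac12\log(1+w^2)\le\frac{b+4\log n}{n-1}.$$
Since also $L_n/n\le a$,
$$L_n=(n-1)\frac{L_n}n+\frac{L_n}n\le b+4\log n+a .\tag{12}$$
For $n=1$, (12) holds unconditionally.

5. **The total evidence is bounded.** Call a pull of arm $i$ *regular* if it is an initial pull, or if the index of arm $i$ is at least $\mu_*$ when it is chosen. At any other pull of arm $i$, the index of arm $*$ is below $\mu_*$. So at most $V$ pulls are not regular.

   Let the last regular pull be the $(n+1)$-th pull of arm $i$, where $n\ge1$. Then (12) holds for this $n$, and $N-n\le1+V$. Each later term is at most $a$, so on every sample path
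$$L_N\le b+4\log N+(2+V)\,a .$$

6. **Taking expectations.** By (11), step 2 and Jensen's inequality,
$$D\,\mathbb E[N]\le b+4\log\mathbb E[N]+3D+\tfrac32 .$$
Since $\log20<3$,
$$\mathbb E[N]\le3+\frac{\log T+2\log\log T+4\log\mathbb E[N]+4.5}D .\tag{13}$$
For $T\ge4$ we have $2\log\log T+4.5\le4\log T$. Substituting $\mathbb E[N]\le T$ on the right of (13) therefore gives (6). Substituting (6) gives (7). ∎

## S4 The Proof of Theorem 5

1. **A mixture is closer than any centered Gaussian.** Choose $\rho$ and $\lambda$ with $\mathbb E_Q[g_\rho(\lambda Y)]>1$. By dominated convergence we may assume $\rho>1$. Then there are $m,v>0$ with $\rho^2=1+m^2/v$ and $\lambda=m/(m^2+v)$. Put
$$s^2=m^2+v,\qquad P_1=\mathcal N(m,v),\qquad P_0=\mathcal N(0,s^2),\qquad Q_\eta=(1-\eta)P_0+\eta Q .$$
Let $p_1,p_0,q$ be the densities of $P_1,P_0,Q$. By (3), $p_1/p_0=g_\rho(\lambda\,\cdot)$ and $\mathrm{KL}(P_1\Vert P_0)=\log\rho$. Moreover,
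$$\frac{\log\rho-\mathrm{KL}(P_1\Vert Q_\eta)}\eta=\mathbb E_{P_1}\left[\frac{\log\bigl(1+\eta(q/p_0-1)\bigr)}\eta\right].$$
For $\eta\le1/2$ the integrand is at least $-2\log2$, and it increases to $q/p_0-1$ as $\eta\downarrow0$. By monotone convergence, the right side tends to $\mathbb E_Q[p_1/p_0]-1>0$. So for all small $\eta$,
$$I:=\mathrm{KL}(P_1\Vert Q_\eta)<\log\rho .$$

2. **The comparison instance.** Choose $\epsilon\in(0,m)$ so small that
$$D':=\tfrac12\log\bigl(1+(m-\epsilon)^2/v\bigr)>I .$$
Let $\nu'$ be the instance in the theorem. Let $\nu$ be the Gaussian instance obtained by replacing arm 1 with $\mathcal N(-m,v)$. Arm 1 is suboptimal in $\nu$, so Gaussian-optimality gives $\mathbb E_\nu[t_1(T)]=(1+o(1))(\log T)/D'$. By Markov's inequality, the event $A=\{t_1(T)\le T/2\}$ has $P_\nu(A)\to1$.

3. **Change of measure.** The two instances differ only in arm 1, whose reward distributions have divergence $I$. The chain rule and data processing [9, Eq. (6)] show that $I\,\mathbb E_\nu[t_1(T)]$ is at least the divergence between Bernoulli distributions with parameters $P_\nu(A)$ and $P_{\nu'}(A)$. Hence
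$$I\,\mathbb E_\nu[t_1(T)]\ge P_\nu(A)\log\frac1{P_{\nu'}(A)}-\log2,$$
and so $P_{\nu'}(A)\ge T^{-I/D'-o(1)}$.

   In $\nu'$, arm 1 is optimal and all other arms have gap $\epsilon$. The cumulative regret is thus at least $\frac12\epsilon T\,P_{\nu'}(A)\ge T^{1-I/D'-o(1)}$. Take $\beta=(1-I/D')/2$. ∎

## S5 The Proof of Theorem 6

Let $\delta=T^{-\gamma}(\log T)\max_js_j$. Let $G$ be the event that the first $T$ rewards of every arm lie within $\delta$ of their mean. Then

$$P(G^c)\le2KTe^{-(\log T)^2/2}=o(1/T).$$

On $G$ we always have $|\hat\mu_j-\mu_j|\le\delta$ and $\hat\sigma_j\le\delta$. Since $1/\gamma$ is not an integer,

$$n_\gamma-2<1/\gamma<n_\gamma-1 .\tag{14}$$

1. **UCB1-Student.** On $G$ the index of the optimal arm is at least $\mu_*-\delta$. After $n_\gamma$ pulls, the index of arm $i$ at any time $t\le T$ is at most
$$\mu_i+\delta+\delta\,\bigl(20\,n_\gamma^4\,T\log^2T\bigr)^{1/(n_\gamma-1)},$$
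which is $\mu_i+o(1)$ by (14). For large $T$, uniformly over $J$, arm $i$ is not pulled again. Thus $\mathbb E[t_i(T)]\le n_\gamma+T\,P(G^c)=n_\gamma+o(1)$.

2. **The lower bound.** Let $n=n_\gamma-1$ and $A=\{t_i(T)\le n\}$. The event $A$ depends on the rewards of arm $i$ only through the first $n$. Let $f(x)$ be its conditional probability given that these equal $x\in\mathbb R^n$. The function $f$ does not depend on the distribution of arm $i$.

   First give arm $i$ the distribution $\mathcal N(\mu_*+1,1)$. For large $T$, every other arm then has $\sigma_j\le1\le\Delta_j$. On $A$ those arms receive at least $T-n$ pulls, so the hypothesis and Markov's inequality give $P(A)\le T^{-1+o(1)}$. The joint density of the first $n$ rewards is bounded below by a positive constant on the fixed cube $B=(J+[-1,1])^n$. Therefore
$$\int_Bf(x)\,dx\le T^{-1+o(1)} .$$

   Now return to the instances of the theorem, and let $\varphi$ be the density of $\mathcal N(0,\sigma_i^2)$. Bounding $n-1$ factors by $1/\sigma_i$ and integrating the last one gives
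$$\int_J\prod_{k=1}^n\varphi(x_k-\mu)\,d\mu\le\sigma_i^{-(n-1)} .$$
The first $n$ rewards fall outside $B$ with probability $o(1)$, uniformly over $J$. Hence
$$\int_JP_{\mu_i}(A)\,d\mu_i\le T^{\gamma(n-1)-1+o(1)}+o(1),$$
which tends to zero by (14). The claim follows from $\mathbb E[t_i(T)]\ge n_\gamma\,(1-P_{\mu_i}(A))$.

3. **CHK.** Consider times $t\in[T/2,T]$. For each fixed sample size $k$ with $3\le k\le n_\gamma$, the variable $T^\gamma\hat\sigma_j$ is positive and its distribution does not depend on $T$. By (14), $1/(k-2)>\gamma$. So the index at sample size $k$ tends to infinity in probability, uniformly over these times.

   At every sample size $k\ge n_\gamma+1$, the index on $G$ is at most $\mu_j+\delta+\delta T^{1/(n_\gamma-1)}=\mu_j+o(1)$. Thus, with probability tending to one, throughout the second half of the trials CHK pulls an arm with at most $n_\gamma$ pulls whenever one exists. For large $T$, every arm then reaches $n_\gamma+1$ pulls. ∎
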